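# Weak synaptic noise selects the most gauge-dependent optimal code in two-layer, bias-free ReLU autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a surplus of neurons make a representational similarity matrix (RSM) reproducible? Pashakhanloo and Zavatone-Veth showed that rotating a code along a stimulus symmetry, a change of gauge, can alter its RSM. The effect fades when many receptive fields tile the stimuli evenly. Here, we ask which of many equally good tilings a noisy network occupies. We study two-layer, bias-free ReLU autoencoders of isotropic Gaussian stimuli in $d\ge2$ dimensions, trained by Langevin dynamics with weight decay. Wide networks have optimal codes whose RSMs are nearly gauge-invariant. We prove that, at every fixed width $n\ge2d$, the stationary distribution nonetheless concentrates on the optimal codes of *largest* gauge variance as the noise vanishes. These have the RSM of only $2d$ neurons. We find the exact order of the probability of each additional coding axis. We also show that the stationary RSM converges as a process to that of a $2d$-neuron code under Brownian rotation, at a rate independent of width. Taking the width to infinity at fixed noise gives a gauge-invariant RSM instead.

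## 1 Introduction

Large populations are expected to average away the accidents of their construction. This is one reason to summarize a neural code by its RSM: individual tuning curves may differ between animals, or drift within one animal, while the population geometry stays fixed.

Pashakhanloo & Zavatone-Veth (2026) identified an accident that the RSM can retain. If the stimulus distribution is rotation-invariant, then rotating all receptive fields together leaves performance unchanged, but it can change the RSM. They call the orientation of the code its *gauge*. For $n$ evenly spaced ReLU neurons on the circle, they found that the effect decays as $n^{-2}$. They also observed in simulations that strong minibatch noise can align fifteen neurons along four directions, which restores the effect. Their low-noise runs did not align.

Which behavior should one expect after a long time? The loss cannot decide, because both arrangements are global minimizers. The simplest way to break the tie is to add weak, independent noise to every synapse. Such noise has no preferred direction and does not vanish when two neurons coincide. One might therefore expect it to spread the receptive fields out and to suppress the confound.

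We show that the opposite happens in the two-layer, bias-free ReLU autoencoder with weight decay and isotropic Gaussian stimuli. Among optimal codes of all widths, those supported on $d$ orthogonal axes have the most gauge-dependent RSMs (Theorem 1). At any fixed width $n\ge2d$, these are the codes that survive at stationarity as the noise vanishes (Theorem 2). Their axes then rotate as one rigid body, with a diffusion constant that does not depend on the number of neurons (Theorem 3). For planar stimuli, the four-neuron toy model of Pashakhanloo & Zavatone-Veth is thus the exact weak-noise limit of the RSM of every wider network.

## 2 Competing optimal codes in a toy model

We first fix the model used throughout. Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$. The network has $n\ge2d$ neurons, with encoding weights $w_i\in\mathbb R^d$ and decoding weights $u_i\in\mathbb R^d$, collected in $\theta$. Its loss and RSM are

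$$
\mathcal L(\theta)=\frac12\,\mathbb E\Big\|x-\sum_i u_i\operatorname{ReLU}(w_i^\top x)\Big\|^2+\frac\gamma2\|\theta\|^2,
\qquad
K_\theta(x,y)=\sum_i\operatorname{ReLU}(w_i^\top x)\operatorname{ReLU}(w_i^\top y).
$$

We assume $0<\gamma<1/2$, since stronger weight decay makes the zero network optimal, and we write $c=2-4\gamma$. A gauge transformation $g\in\mathrm{SO}(d)$ rotates every $w_i$ and $u_i$, and preserves $\mathcal L$.

Learning with synaptic noise of strength $T$ is modeled by

$$
d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{2T}\,dB_t. \tag{1}
$$

We always start from the stationary distribution $\pi_T\propto e^{-\mathcal L/T}$. The loss is locally Lipschitz, and we interpret (1) as the reversible diffusion with Dirichlet form $T\int\|\nabla F\|^2\,d\pi_T$.

Now take $d=2$ and $n=4k$. Arrange the neurons in $k$ crosses, each made of four weight vectors at right angles, with $u_i=w_i$ and $\|w_i\|^2=c/(2k)$. As we verify in §3, this network is optimal for any orientations $\varphi_1,\dots,\varphi_k$ of the crosses. For the stimuli $s_1=(1,0)^\top$ and $s_2=(0,1)^\top$,

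$$
\frac{K_\theta(s_1,s_2)}{K_\theta(s_1,s_1)}=\frac1k\sum_{j=1}^k\rho(\varphi_j),
\qquad \rho(\varphi)=|\sin\varphi\cos\varphi|. \tag{2}
$$

If the crosses diffused independently, the variance of (2) would be $(1/8-1/\pi^2)/k$. Our results show that, as $T\to0$, the left side of (2) instead converges in law to $\rho(\varphi)$ for a *single* uniform angle. The limiting variance is $1/8-1/\pi^2$ for every $k$.

## 3 Gauge dependence across optimal codes

### 3.1 The optimal codes

Write $\operatorname{ReLU}(t)=(t+|t|)/2$, and use the orthogonality of odd and even functions of $x$. Together with $\|u_i\|^2+\|w_i\|^2=\|u_i-w_i\|^2+2u_i^\top w_i$, completing the square gives $\mathcal L=2\gamma(1-\gamma)d+\mathcal E$, where

$$
\mathcal E(\theta)=\frac18\Big\|\sum_iu_iw_i^\top-cI\Big\|_F^2+\frac18\,\mathbb E\Big\|\sum_iu_i|w_i^\top x|\Big\|^2+\frac\gamma2\sum_i\|u_i-w_i\|^2. \tag{3}
$$

Call a line through the origin an *axis* of the code if it contains a nonzero $w_i$. The functions $|\xi^\top x|$ for distinct axes $\xi$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $\mathcal E=0$ if and only if:

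- $u_i=w_i$ for all $i$;
- $\sum_iw_iw_i^\top=cI$;
- the two halves of each axis carry the same total $\|w_i\|^2$.

These conditions can be met when $n\ge2d$, so they describe the optimal codes.

Let the axes have unit directions $\xi_j$ and carry total squared norms $\nu_j$. The RSM of an optimal code is then

$$
K_\theta(x,y)=\frac c4\,x^\top y+\frac14\sum_j\nu_j|\xi_j^\top x||\xi_j^\top y|,
\qquad \sum_j\nu_j\xi_j\xi_j^\top=cI. \tag{4}
$$

There must be at least $d$ axes. We call an optimal code with exactly $d$ axes *collapsed*, and denote the compact set of collapsed codes by $\mathcal M$. By (4), their axes are the columns $g_j$ of a rotation $g$, with $\nu_j=c$. Their RSM is

$$
K^g(x,y)=\frac c4\Big(x^\top y+\sum_{j=1}^d|g_j^\top x||g_j^\top y|\Big),
$$

which is that of the $2d$ neurons $\pm\sqrt{c/2}\,g_j$.

### 3.2 Collapsed codes maximize gauge dependence

We measure gauge dependence by the *gauge variance*

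$$
V(\theta)=\mathbb E_{x,y}\operatorname{Var}_g\big[K_{g\theta}(x,y)\big],
$$

where $x,y$ are independent stimuli and $g$ is a uniformly random rotation.

**Theorem 1.** *There is a constant $V_*>0$, depending only on $d$ and $\gamma$, such that every optimal code has $V\le V_*$, with equality if and only if it is collapsed. At width $n$, some optimal code has $V\le V_*/\lfloor n/(2d)\rfloor$.*

*Proof.* For unit vectors with $\xi^\top\xi'=t$, a standard Gaussian integral gives

$$
\kappa(t):=\mathbb E\,|\xi^\top x||\xi'^\top x|=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big).
$$

The first term of (4) is gauge-invariant, and $\sum_j\nu_j=cd$. Therefore

$$
16\,V=\sum_{j,k}\nu_j\nu_k\,\kappa(\xi_j^\top\xi_k)^2-(cd)^2\,\mathbb E\,\kappa(\xi^\top\xi')^2,
$$

where $\xi,\xi'$ are now independent uniform unit vectors.

Since $\kappa'(t)=\frac2\pi\arcsin t$, the function $\kappa$ is a power series in $t^2$ with positive coefficients. Thus $\kappa^2$ is strictly convex in $t^2$, and

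$$
\kappa(t)^2\le\frac4{\pi^2}+\Big(1-\frac4{\pi^2}\Big)t^2,
$$

with equality exactly when $t^2\in\{0,1\}$. By (4), $\sum_{j,k}\nu_j\nu_k(\xi_j^\top\xi_k)^2=c^2d$. This gives

$$
V\le V_*:=\frac{(cd)^2}{16}\Big[\frac4{\pi^2}+\Big(1-\frac4{\pi^2}\Big)\frac1d-\mathbb E\,\kappa(\xi^\top\xi')^2\Big],
$$

with equality exactly when the axes are mutually orthogonal. The same strict convexity, with $\mathbb E(\xi^\top\xi')^2=1/d$, shows that $V_*>0$.

Finally, stack $k=\lfloor n/(2d)\rfloor$ independently rotated $2d$-neuron codes, scale their weights by $k^{-1/2}$, and set any remaining neurons to zero. The result is optimal, and its expected gauge variance is $V_*/k$. ∎

## 4 Weak noise selects collapsed codes

### 4.1 Every additional axis is suppressed

At positive noise, no two weight vectors are exactly parallel, so we count axes at a fixed resolution $\delta$. Let $\mathcal A_m(\delta)$ be the event that there are $m$ neurons with $\|w_i\|\ge\delta$ whose lines make pairwise angles of at least $\delta$. Define

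$$
r_d(T)=\begin{cases}
T^{1/3}, & d=2,\\
T^{1/6}, & d=3,\\
1/\log^2(1/T), & d=4,\\
1/\log(1/T), & d\ge5.
\end{cases}
$$

The symbols $\lesssim$ and $\asymp$ hide positive constants. These may depend on $d,n,\gamma,\delta$, but not on $T$.

**Theorem 2.** *Fix $d\ge2$, $n\ge2d$ and $0<\gamma<1/2$. For each integer $d\le m\le n/2$ and each sufficiently small $\delta>0$,*

$$
\pi_T\big(\mathcal A_m(\delta)\big)\asymp r_d(T)^{\,m-d}\qquad\text{as }T\to0.
$$

*Every neighborhood of $\mathcal M$ has probability $1-O(r_d(T))$. In particular, $V(\theta)\to V_*$ in probability.*

We give the proof in Appendices A and B. The following count is only a guide to it.

Set $\epsilon=\sqrt T$. A separate axis needs two opposite neurons whose contributions to the middle term of (3) cancel. This fixes $d$ coordinates to precision $\epsilon$, leaving a volume $\epsilon^d$. A neuron that joins an existing axis has more room. Its neighbors can cancel its displacement to first order, and the remaining loss is cubic in its angle. It therefore has volume $\epsilon^{2(d-1)/3}$, and two such neurons outweigh a separate axis when $d<4$.

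For $d>4$ a separate pair is favored, but its amplitude is free. Pairs of squared norm $q$ occupy volume $\epsilon^d\,dq/q$ for $\epsilon<q<1$. Only a fraction $1/\log(1/\epsilon)$ of this volume is visible in the RSM. At $d=4$, the amplitude and the angle each supply a logarithm.

The main work is to show that no nested arrangement of cancelling neurons has a larger volume than these.

### 4.2 The RSM drifts at a rate independent of width

We next describe how the selected code moves. Let $X_{jk}=e_je_k^\top-e_ke_j^\top$ generate rotations in a coordinate plane. We use the same symbol for differentiation along that rotation.

**Theorem 3.** *Fix $d\ge2$, $n\ge2d$ and $0<\gamma<1/2$, and let $\theta_t$ be the stationary process (1). Let $g_t$ be stationary Brownian motion on $\mathrm{SO}(d)$ with generator*

$$
\frac1{4c}\sum_{j<k}X_{jk}^2.
$$

*On any finite set of stimuli, the process $K_{\theta_{t/T}}$ converges in law to $K^{g_t}$ as $T\to0$, in the topology of uniform convergence on bounded time intervals.*

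We prove this in Appendix C. The width drops out because the resistance of a rigid code to rotation is set by its total squared weight, which the loss fixes.

For $d=2$, the limit is the four-neuron RSM of Pashakhanloo & Zavatone-Veth (2026, §2), multiplied by $c/2$. Its gauge angle satisfies $\mathbb E(\varphi_t-\varphi_0)^2=t/(2c)$. The Fourier series $\rho(\varphi)=\frac1\pi-\frac2\pi\sum_{k\ge1}\frac{\cos4k\varphi}{4k^2-1}$ then gives the autocovariance of the limiting normalized entry:

$$
\operatorname{Cov}\big[\rho(\varphi_0),\rho(\varphi_t)\big]=\frac2{\pi^2}\sum_{k\ge1}\frac{e^{-4k^2t/c}}{(4k^2-1)^2}.
$$

## 5 Factors influencing the selection

### 5.1 The limits of weak noise and large width do not commute

Theorems 2 and 3 hold the width fixed. In the other order of limits, one recovers the arc-cosine kernel of Cho & Saul (2009), as expected from the theory of wide Bayesian networks (Neal, 1996). We include a short proof for comparison.

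**Proposition 4.** *Fix $T>0$ and stimuli $x,y$. As $n\to\infty$, $K_\theta(x,y)/n$ converges in $\pi_T$-probability to the gauge-invariant value*

$$
\frac T\gamma\,\mathbb E_{z\sim\mathcal N(0,I)}\big[\operatorname{ReLU}(z^\top x)\operatorname{ReLU}(z^\top y)\big].
$$

*Proof.* Let $\pi^0$ give all weights independent $\mathcal N(0,T/\gamma)$ distributions. Then $d\pi_T/d\pi^0=e^{-\mathcal R/T}/Z$, where $\mathcal R\ge0$ is the reconstruction term of the loss.

Under $\pi^0$, the network output divided by $\sqrt n$ converges in law to a centered Gaussian element of $L^2$, by the Hilbert-space central limit theorem. This limit gives positive mass to every ball around zero. Hence $\liminf_n\pi^0(\mathcal R\le\eta n)>0$ for every $\eta>0$, and so $Z\ge e^{-o(n)}$.

Under $\pi^0$, $K_\theta(x,y)/n$ is an average of independent, identically distributed subexponential variables. A fixed deviation from its mean has probability exponentially small in $n$. This remains true after division by $Z$. ∎

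### 5.2 Breaking the stimulus symmetry need not fix the gauge

Pashakhanloo & Zavatone-Veth ask how much symmetry it takes to remove a preference for particular axes. In this model, rotational symmetry is not needed for all orientations to persist.

Suppose that $x$ and $-x$ have the same law, and that $\Sigma=\mathbb E[xx^\top]\succ2\gamma I$. Suppose also that the measure $A\mapsto\mathbb E[\|x\|^2\mathbf 1_{x/\|x\|\in A}]$ on the sphere has a density bounded above and away from zero. Examples include anisotropic Gaussians and independent centered uniform sources of sufficient variance. Put $J=[(2I-4\gamma\Sigma^{-1})/c]^{1/2}$.

**Proposition 5.** *For these stimuli, with $n\ge2d$ and $0<\gamma<1/2$ fixed, every subsequential limit in law of the stationary RSM as $T\to0$ has the form $K^g(Jx,Jy)$. The density of $g$ relative to the uniform distribution is bounded above and away from zero.*

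*Proof.* The excess loss $\mathcal E_\Sigma$ has the form (3), with first term $\frac18\|(\sum_iu_iw_i^\top-cJ^2)\Sigma^{1/2}\|_F^2$. Substitute $\theta=J\theta'$, meaning that $J$ multiplies every weight vector.

Each of the three terms is then within constant factors of the corresponding term of $\mathcal E(\theta')$. For the middle term, this follows from homogeneity in $x$ and the assumption on the angular density. Hence $\mathcal E(\theta')/c_1\le\mathcal E_\Sigma(J\theta')\le c_1\mathcal E(\theta')$ for a constant $c_1$.

By (B.2) below, multiplying $T$ by a constant changes $\int e^{-\mathcal E/T}d\theta$ by a bounded factor. The law $\pi'$ of $\theta'$ therefore satisfies $\pi_{T/c_1}\lesssim\pi'\lesssim\pi_{c_1T}$. Both bounding measures are rotation-invariant and concentrate on $\mathcal M$. The claim follows from $K_\theta(x,y)=K_{\theta'}(Jx,Jy)$. ∎

## 6 Discussion

A wide network can have many optimal codes with reproducible RSMs and yet spend almost no time near them. In the autoencoder studied here, weak noise selects the opposite extreme. Neither the size nor the timescale of the limiting RSM fluctuations reveals how many neurons the network contains.

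It is known that function need not determine representational geometry (Braun et al., 2025). Theiss et al. (2026) describe how parameter symmetries change the RSM, and give conditions under which minimizing a norm restores uniqueness. Here, all optimal codes have the same function and the same norm. What separates them is the volume of nearly optimal parameters around them.

Noise-induced simplification also has precedents. Stochastic collapse relies on gradient noise that vanishes transversally to a simpler subnetwork (Chen et al., 2023), which the noise in (1) does not. Ratzon et al. (2024) relate drift to sparsification, and Portilheiro et al. (2026) derive entropic biases from parameter symmetries. Pashakhanloo & Koulakov (2023) compute the rotational diffusion of a linear network, a motion that preserves the RSM.

The principle that Gibbs measures favor singular minimizers is central to singular learning theory (Watanabe, 2009). The competition between merging and emptying redundant components is familiar from overfitted mixtures (Rousseau & Mengersen, 2011). For ReLU networks, Nagayasu & Watanabe (2023) bound the free energy, while Kobialka et al. (2026) and Rügamer (2026) study how a posterior shares weight among duplicate neurons. Such sharing leaves the RSM of our optimal codes unchanged. Theorem 2 instead compares a continuum of codes with different receptive fields and different RSMs.

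The general weak-noise limit theorems we know of assume a nondegenerate manifold of minimizers (Katzenberger, 1991; Li et al., 2022) or a real-analytic loss (Larsson, 2026). Neither assumption covers the overparameterized ReLU loss (3). Our proof of Theorem 3 avoids them by using the stimulus symmetry. Two other ingredients are borrowed. The cubic cost of splitting a ReLU neuron appears in Zhou et al. (2021) and Xu & Du (2023). Organizing charges into neutral clusters across scales is a standard idea for Coulomb gases (Fröhlich & Spencer, 1981).

Our results have three main limitations. They concern isotropic synaptic noise, so they do not prove the collapse observed under minibatch noise. They concern stationarity, and do not bound the time needed to reach it. Finally, the constants in Theorem 2 depend on $n$, and we have not located the width at which collapse gives way to Proposition 4. The logarithmic rates for $d\ge4$ suggest that collapse will be easiest to observe for low-dimensional stimuli.

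## A Volume of nearly cancelling codes

Here, we estimate the volume allowed by the middle term of (3). Let $W\in\mathbb R^{n\times d}$ have rows $w_i^\top$, and define

$$
N(W)^2=\mathbb E\Big\|\sum_iw_i|w_i^\top x|\Big\|^2.
$$

For small $\epsilon$, put $\Lambda=\log(1/\epsilon)$ and

$$
\omega_m(\epsilon)=\begin{cases}
\epsilon^{\,md+2(d-1)(n-2m)/3}, & d\le3,\\
\epsilon^{2n}\Lambda^{n-2m}, & d=4,\\
\epsilon^{nd/2}\Lambda^{\lfloor n/2\rfloor-m}, & d\ge5.
\end{cases}
$$

Implicit constants never depend on $\epsilon$ or on the scales introduced below.

**Proposition 6.** *Let $d\le m\le n/2$.*

*(a) For fixed $0<\delta\le1$ and $R<\infty$,*

$$
\operatorname{vol}\{W\in\mathcal A_m(\delta):\|W\|_F\le R,\ N(W)\le\epsilon\}\lesssim\omega_m(\epsilon).
$$

*(b) Let $W^0$ consist of $m$ pairs of opposite nonzero rows, with all other rows zero. For every fixed neighborhood $O$ of $W^0$,*

$$
\operatorname{vol}\{W\in O:N(W)\le\epsilon\}\gtrsim\omega_m(\epsilon).
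$$

We prove (a) in §§A.1–A.5 and (b) in §A.6. We abbreviate

$$
D=d-1,\qquad\beta=\frac{d-2}2,\qquad b=\beta+\frac14,\qquad\alpha=\frac{d-4}4,
$$

so that $2\beta=D-1$ and $2b<D$.

### A.1 Charges and positions

There is a constant $c_0>0$ such that, for any $W$, a uniformly random unit vector $e$ satisfies $|e^\top w_i|\ge c_0\|w_i\|$ for all $i$ with probability at least $1/2$. The set in (a) is rotation-invariant. By Fubini's theorem, at least half of its volume satisfies these inequalities with $e=e_1$. We restrict to that part and write

$$
w_i=\operatorname{sign}(q_i)\,|q_i|^{1/2}\,(1,v_i),\qquad q_i\in\mathbb R,\quad v_i\in\mathbb R^D.
$$

We call $q_i$ the charge of the neuron and $v_i$ its position. Both are bounded, and $dw_i=\frac12|q_i|^\beta\,dq_i\,dv_i$. Writing $x=(s,y)\in\mathbb R\times\mathbb R^D$, we have

$$
\sum_iw_i|w_i^\top x|=\sum_iq_i\,(1,v_i)\,|s+v_i^\top y|. \tag{A.1}
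$$

For a set $C$ of neurons with a chosen *anchor* $j\in C$, define the total charge and dipole moment

$$
Q_C=\sum_{i\in C}q_i,\qquad P_C=\sum_{i\in C}q_i(v_i-v_j).
$$

### A.2 Isolated clusters are nearly neutral

**Lemma 7.** *Let $0<\lambda\le1$. Suppose the positions in $C$ have diameter at most $n\lambda$, and lie at distance at least $\lambda$ from all other positions. Then, for every anchor,*

$$
|Q_C|\lesssim N(W)\,\lambda^{-3/2},\qquad\|P_C\|\lesssim N(W)\,\lambda^{-1/2}.
$$

*Proof.* For a fixed vector $z$, the fraction of the unit ball of $\mathbb R^D$ on which $|z^\top y|<\eta\|z\|$ is $O(\eta)$. Choose $\eta=\eta(n,d)$ small. Then there is a set $Y$, filling at least half of the ball, on which

$$
|P_C^\top y|\ge\eta\|P_C\|,\qquad|(v_i-v_k)^\top y|\ge\eta\lambda\quad(i\in C,\ k\notin C).
$$

Fix $y\in Y$ and put $s_i=-v_i^\top y$. The first component $f(s,y)$ of (A.1) satisfies $\partial_s^2f=2\sum_iq_i\delta_{s_i}$. Choose a smooth function $\chi$ that equals one at the points $s_i$ with $i\in C$, is supported within $\eta\lambda/2$ of them, and obeys $|\chi^{(k)}|\lesssim\lambda^{-k}$ for $k\le2$. Then

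$$
2Q_C=\int f\,\chi''\,ds,\qquad-2P_C^\top y=\int f\,\big((s-s_j)\chi\big)''\,ds.
$$

The two functions multiplying $f$ have $L^2$ norms $O(\lambda^{-3/2})$ and $O(\lambda^{-1/2})$. Apply the Cauchy–Schwarz inequality, square, and integrate over $y\in Y$. All points $(s,y)$ involved lie in a fixed bounded set, where the Gaussian density is bounded below. ∎

### A.3 A hierarchy of clusters

Mark $m$ neurons that witness $\mathcal A_m(\delta)$. Their charges satisfy $|q_i|\gtrsim1$. Their positions are at least $\delta$ apart, because the angle between $(1,v)$ and $(1,v')$ is at most $\|v-v'\|$.

Take a minimum spanning tree of all $n$ positions, and delete its edges of length greater than $\delta/n$. Call the resulting components *blocks*. Each block has diameter less than $\delta$, so it contains at most one mark.

Now delete the remaining edges in decreasing order of length. Each deletion splits a component into two children. This organizes each block into a binary tree, whose nodes we call *clusters*. A *pair* is a cluster of size two.

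Put $\ell_0=\epsilon^{2/3}$. If a cluster $C$ with $|C|\ge3$ is split by an edge of length $\lambda$, let its *scale* $\ell_C$ be the smallest of $\ell_0,2\ell_0,4\ell_0,\dots$ that is at least $\lambda$. There are $O(\Lambda)$ possible scales, all at most one. Set $\ell_{C'}^+=\ell_C$ for the two children $C'$ of $C$, and set $\ell_C^+=1$ for a block. Wherever these scales are defined,

$$
\operatorname{diam}C\le n\ell_C,\quad
\operatorname{diam}C\le n\ell_C^+,\quad
|Q_C|\lesssim\epsilon(\ell_C^+)^{-3/2},\quad
\|P_C\|\lesssim\epsilon(\ell_C^+)^{-1/2}. \tag{A.2}
$$

The diameter bounds are immediate. For the other two, recall that a minimum spanning tree contains a shortest edge across every cut. A child created by deleting an edge of length $\lambda$ is therefore at distance at least $\lambda$ from all other positions, and its diameter is at most $n\lambda$. There are three cases:

- For a child with $\ell_C^+>\ell_0$, we have $\lambda>\ell_C^+/2$, and Lemma 7 applies.
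- For a child with $\ell_C^+=\ell_0$, the bounds read $|Q_C|\lesssim1$ and $\|P_C\|\lesssim\ell_0$. They hold because charges are bounded.
- For a block, apply Lemma 7 with $\lambda=\delta/n$.

The number of choices of marks, blocks and binary trees is bounded in terms of $n$. We fix one choice, together with its scales. We retain only the constraints (A.2), the upper bounds on charges and positions, and the lower bounds on marked charges. These constraints do not couple different blocks.

### A.4 Density of the charge and dipole moment

Choose anchors recursively. In a pair, choose an unmarked neuron. In a larger cluster, use the anchor of a child of size at least two.

For a cluster $C$ with $|C|\ge2$ and anchor $j$, consider the measure

$$
\prod_{i\in C}|q_i|^\beta dq_i\prod_{i\in C\setminus\{j\}}d(v_i-v_j),
$$

restricted by the charge bounds and by (A.2) for $C$ and its descendants. Let $F_C(Q,P)$ be the density of its image under $(Q_C,P_C)$. We claim that

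$$
F_C(Q,P)\lesssim\Gamma_C\left(\frac{\epsilon(\ell_C^+)^{-1/2}}{\|P\|}\right)^{b}, \tag{A.3}
$$

where

$$
\Gamma_C=\begin{cases}
1, & C\text{ a pair with a mark},\\
1+\log(\ell_C^+/\ell_0), & C\text{ a pair with no mark},\\
\displaystyle\prod_{\text{children }C',\ |C'|\ge2}\epsilon^{d/2}\ell_C^{\alpha}\,\Gamma_{C'}, & |C|\ge3.
\end{cases}
$$

By (A.2), the ratio in (A.3) is bounded below on the support of $F_C$. We prove the claim by induction.

**Pairs.** Write $\ell=\ell_C^+$ and $p=\epsilon\ell^{-1/2}$. Let $q$ be the charge of the neuron that is not the anchor, and $z$ its displacement from the anchor. Then $P=qz$ and $\|z\|\le n\ell$. Changing variables and using $2\beta-D=-1$ gives

$$
F_C(Q,P)\le\int|Q-q|^\beta|q|^{\beta-D}\,dq\le\int\Big(1+\frac{|Q|}{|q|}\Big)^\beta\frac{dq}{|q|},
$$

over the range $\|P\|/(n\ell)\le|q|\lesssim1$. On this range, $1+|Q|/|q|\lesssim p/\|P\|$.

If the pair has a mark, then also $|q|\gtrsim1$, so $\int dq/|q|\lesssim1$. Otherwise, since $\ell/p=(\ell/\ell_0)^{3/2}$,

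$$
\int\frac{dq}{|q|}\lesssim1+\log_+\frac\ell{\|P\|}\lesssim\Big(1+\log\frac\ell{\ell_0}\Big)\Big(\frac p{\|P\|}\Big)^{1/4}.
$$

This proves (A.3) for pairs.

**Larger clusters.** Now write $\ell=\ell_C$, $a=\epsilon\ell^{-3/2}$ and $p=a\ell$. Note that $a^{d/2}\ell^D=\epsilon^{d/2}\ell^\alpha$. Let $C'$ be the child containing the anchor, $C''$ the other child, and $z$ the displacement between their anchors. Then

$$
Q_C=Q_{C'}+Q_{C''},\qquad P_C=P_{C'}+P_{C''}+Q_{C''}z,\qquad\|z\|\le n\ell.
$$

We use the fact that, for $0<t<D$, the integral of $\|z-z_0\|^{-t}$ over a ball of radius $r$ in $\mathbb R^D$ is $O(r^{D-t})$, uniformly in $z_0$.

If $C''$ is a single neuron of charge $q$, then

$$
\begin{aligned}
F_C(Q,P)&\lesssim\Gamma_{C'}\int_{|q|\lesssim a}|q|^\beta\int_{\|z\|\le n\ell}\Big(\frac p{\|P-qz\|}\Big)^bdz\,dq\\
&\lesssim\Gamma_{C'}\,\ell^Da^b\int_{|q|\lesssim a}|q|^{-1/4}\,dq
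\;\lesssim\;\Gamma_{C'}\,a^{d/2}\ell^D=\Gamma_C.
\end{aligned}
$$

If $|C''|\ge2$, we integrate over $\|z\|\le n\ell$, $|Q''|\lesssim a$ and $\|P''\|\lesssim p$:

$$
F_C(Q,P)\lesssim\Gamma_{C'}\Gamma_{C''}\iiint\Big(\frac p{\|P-Q''z-P''\|}\Big)^b\Big(\frac p{\|P''\|}\Big)^bdP''\,dQ''\,dz.
$$

Since $2b<D$, the Cauchy–Schwarz inequality bounds the inner integral by $O(p^D)$. Hence

$$
F_C(Q,P)\lesssim\Gamma_{C'}\Gamma_{C''}\,p^Da\,\ell^D=\Gamma_{C'}\Gamma_{C''}\big(a^{d/2}\ell^D\big)^2=\Gamma_C.
$$

In both cases $F_C\lesssim\Gamma_C$, which implies (A.3).

### A.5 Summing over scales

For a block of size $k\ge2$, integrate (A.3) over $|Q|,\|P\|\lesssim\epsilon$, and over the bounded position of the anchor. The result is $O(\epsilon^d\Gamma_C)$. The block has $k-2$ proper subclusters of size at least two. Its volume is therefore at most a constant times

$$
\epsilon^{kd/2}\prod_{\substack{C\text{ proper}\\|C|\ge2}}(\ell_C^+)^\alpha\prod_{\text{unmarked pairs }C}\Big(1+\log\frac{\ell_C^+}{\ell_0}\Big). \tag{A.4}
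$$

A block of size one has $|q|\lesssim\epsilon$. Its volume is $O(\epsilon^{d/2})$, which agrees with (A.4), and it cannot be marked when $\epsilon$ is small.

We now sum (A.4) over scales, using two observations. Every scale appears in the first product once or twice. Also, a marked neuron either lies in a pair or has a parent of scale $O(\ell_0)$, because in the latter case (A.2) gives $1\lesssim|q|\lesssim\epsilon\ell^{-3/2}$. Let $h\in\{0,1\}$ be the number of marks in the block.

**Case $d\le3$.** Here $\alpha<0$, so each sum is dominated by its term at $\ell_0$, even with the logarithmic factors. Put $\sigma=\epsilon^{d/2}\ell_0^\alpha=\epsilon^{2D/3}$. A block with $k\ge3$ contributes $O(\epsilon^d\sigma^{k-2})$, and one with $k=2$ contributes $O(\epsilon^d\Lambda^{1-h})$. Thus every marked block contributes $O(\epsilon^d\sigma^{k-2})$. Since $\epsilon^{d/2}\Lambda\lesssim\sigma$, every unmarked block contributes $O(\sigma^k)$.

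**Case $d=4$.** Here $\alpha=0$. Each of the $k-1$ clusters of size at least two contributes at most one factor of $\Lambda$, either as a pair or through the sum over its scale. The parent of a mark contributes only a constant. The block therefore contributes $O(\epsilon^{2k}\Lambda^{k-1-h})$, which is $O(\epsilon^{2k}\Lambda^{k-2h})$.

**Case $d\ge5$.** Here $\alpha>0$. Bound the factor of each unmarked pair by $O(\Lambda)$; the remaining sums are bounded. There are at most $\lfloor k/2\rfloor$ pairs. A mark either removes the logarithm of one pair or forces a factor $\ell_0^\alpha\lesssim1/\Lambda$. The block contributes $O(\epsilon^{kd/2}\Lambda^{\lfloor k/2\rfloor-h})$.

The block sizes sum to $n$, and exactly $m$ blocks are marked. Multiplying their contributions gives $O(\omega_m(\epsilon))$ in each case. This proves Proposition 6(a).

### A.6 The matching lower bound

Choose coordinates in which the nonzero rows of $W^0$ have nonzero first entries. For real $t,t'$,

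$$
\big||t+t'|-|t|-\operatorname{sign}(t)\,t'\big|\le2|t'|\,\mathbf 1_{|t|\le|t'|}.
$$

Take $t=s+v_j^\top y$ and $t'=(v_i-v_j)^\top y$. Given $y$, the event on the right has probability at most $|t'|$. The remainder therefore has Gaussian $L^2$ norm $O(\|v_i-v_j\|^{3/2})$. Consequently, for bounded positions, a group $C$ with anchor $j$ contributes to (A.1) a function of norm at most a constant times

$$
|Q_C|+\|P_C\|+\sum_{i\in C}|q_i|\,\|v_i-v_j\|^{3/2}. \tag{A.5}
$$

Fix a small $\tau>0$. We build configurations in $O$ from three ingredients.

**Original pairs.** Let one neuron of each pair of $W^0$ be the anchor, and let it range over a small fixed neighborhood. Choose its partner so that $|Q_C|,\|P_C\|\le\epsilon$. Each pair has volume of order $\epsilon^d$.

**Attached neurons.** To the first pair, whose anchor has position $v_1$, we may add any number of neurons satisfying

$$
|q|\le\tau,\qquad\|v-v_1\|\le1,\qquad|q|\,\|v-v_1\|^{3/2}\le\epsilon.
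$$

Each has volume of order

$$
\int_0^\tau q^\beta\min\{1,(\epsilon/q)^{2D/3}\}\,dq\asymp
\begin{cases}\epsilon^{2D/3}, & d\le3,\\ \epsilon^2\Lambda, & d=4,\\ \epsilon^{d/2}, & d\ge5.\end{cases}
$$

We choose these neurons before the anchor's partner, and include them in $Q_C$ and $P_C$. Each has dipole moment $O(\epsilon^{2/3})$. The partner's charge thus changes by $O(n\tau)$, and its position is within $O(\epsilon^{2/3})$ of $v_1$. Its allowed volume remains of order $\epsilon^d$, and (A.5) remains $O(\epsilon)$.

**Faint pairs.** Choose one neuron with $2\epsilon\le q\le\tau$ and $\|v\|\le1$. Choose a second with $|q'+q|\le\epsilon$ and $\|v'-v\|\le\epsilon/(2q)$. Then (A.5) is $O(\epsilon)$, and the volume is of order

$$
\int_{2\epsilon}^\tau q^{2\beta}\,\epsilon\,(\epsilon/q)^D\,dq\asymp\epsilon^d\Lambda.
$$

For $d\le4$, attach all $n-2m$ remaining neurons. For $d\ge5$, arrange them in faint pairs, and attach the last one if $n$ is odd. For small $\tau$, this gives a subset of $O$ with volume $\gtrsim\omega_m(\epsilon)$ on which $N\lesssim\epsilon$. Rescaling $\epsilon$ by a constant proves Proposition 6(b). ∎

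## B From volumes to the stationary distribution

Here, we prove Theorem 2 by restoring the other two terms of (3).

### B.1 The constraint on the second moment

Let $S=W^\top W$ and $d_*=d(d+1)/2$. Use the polar decomposition $W=Z(S/c)^{1/2}$, where $Z^\top Z=cI$. Lebesgue measure is proportional to $(\det S)^{(n-d-1)/2}\,dS\,dZ$, with $dZ$ the invariant probability measure. Define

$$
\begin{aligned}
\Omega(\tau,\epsilon,\delta)&=\{W\in\mathcal A_m(\delta):\|S/c-I\|_F\le\tau,\ N(W)\le\epsilon\},\\
H(\epsilon,\delta)&=\mathbb P_Z\big[Z\in\mathcal A_m(\delta),\ N(Z)\le\epsilon\big].
\end{aligned}
$$

Multiplying all $w_i$ by a symmetric matrix $A$ with eigenvalues in $[1/2,2]$ changes norms, and angles between lines, by bounded factors. It changes the function $f(x)=\sum_iw_i|w_i^\top x|$ to $Af(Ax)$. Since $f$ is homogeneous, $N$ also changes by a bounded factor. Hence there is a constant $c_2$ such that, for all $\tau\le1/2$,

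$$
\tau^{d_*}H(\epsilon/c_2,c_2\delta)\lesssim\operatorname{vol}\Omega(\tau,\epsilon,\delta)\lesssim\tau^{d_*}H(c_2\epsilon,\delta/c_2). \tag{B.1}
$$

There is an optimal $W^0$ of the form in Proposition 6(b) with exactly $m$ axes. To construct it, take $m$ pairwise nonparallel vectors that span $\mathbb R^d$, add their negatives, and apply a linear map to make $S=cI$.

Proposition 6 and (B.1) with $\tau=1/2$ now give $H(\epsilon,\delta)\asymp\omega_m(\epsilon)$ for every sufficiently small fixed $\delta$. Applying (B.1) again yields

$$
\operatorname{vol}\Omega(\epsilon,\epsilon,\delta)\asymp\epsilon^{d_*}\omega_m(\epsilon).
$$

### B.2 The Gibbs integral

Let $U$ have rows $u_i^\top$. On bounded sets, (3) and the triangle inequality give

$$
\sqrt{\mathcal E}\asymp\|S-cI\|_F+N(W)+\|U-W\|_F.
$$

The set $\{\mathcal E\le1\}$ is bounded because of weight decay. Integrating over $U-W$ therefore gives

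$$
\operatorname{vol}\big(\mathcal A_m(\delta)\cap\{\mathcal E\le\epsilon^2\}\big)\asymp\epsilon^{nd+d_*}\omega_m(\epsilon).
$$

For small $\epsilon$ and $\delta$, the whole set $\{\mathcal E\le\epsilon^2\}$ lies in $\mathcal A_d(\delta)$. Indeed, $\det S\gtrsim1$ there, so by the Cauchy–Binet formula some $d$ rows of $W$ have determinant bounded away from zero. As the rows are bounded, their norms and mutual angles are bounded below.

For any event $\mathcal A$,

$$
\int_{\mathcal A}e^{-\mathcal E/T}d\theta=\int_0^\infty e^{-t}\operatorname{vol}\big(\mathcal A\cap\{\mathcal E\le tT\}\big)\,dt.
$$

The volumes behave as a power times a power of a logarithm at small levels, and grow at most polynomially at large levels. Thus

$$
\int_{\mathcal A_m(\delta)}e^{-\mathcal E/T}d\theta\asymp T^{(nd+d_*)/2}\omega_m(\sqrt T),
\qquad
\int e^{-\mathcal E/T}d\theta\asymp T^{(nd+d_*)/2}\omega_d(\sqrt T). \tag{B.2}
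$$

The ratio $\omega_{m+1}/\omega_m$ is $\epsilon^{(4-d)/3}$, $\Lambda^{-2}$ or $\Lambda^{-1}$ in the three cases. At $\epsilon=\sqrt T$ it is of order $r_d(T)$. This proves the first claim of Theorem 2.

### B.3 Concentration on collapsed codes

Let $O$ be an open neighborhood of $\mathcal M$. For all sufficiently small $\delta$,

$$
\{\mathcal E\le\delta\}\setminus\mathcal A_{d+1}(\delta)\subseteq O.
$$

Otherwise, counterexamples with $\delta\to0$ would have a subsequence converging to an optimal code outside $O$. That code has at least $d+1$ axes. The counterexamples would then eventually belong to $\mathcal A_{d+1}(\delta)$, a contradiction.

By (B.2), $\pi_T(\mathcal E>\delta)$ is exponentially small in $1/T$. If $n\ge2d+2$, it follows that $\pi_T(O^c)\lesssim r_d(T)$. If $n<2d+2$, every optimal code is collapsed, since each axis needs two neurons, and $\pi_T(O^c)$ is exponentially small. Finally, $V$ is continuous and equals $V_*$ on $\mathcal M$. ∎

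## C Brownian motion of the gauge

Here, we prove Theorem 3. We use the rescaled process $\theta_{t/T}$, whose Dirichlet form is $\int\|\nabla F\|^2d\pi_T$, and denote its semigroup by $\mathcal P_t$.

### C.1 A gauge coordinate near the collapsed codes

Define the tensor

$$
\Phi(\theta)=\sum_i\left(\frac{w_i^{\otimes4}}{\|w_i\|^2}+\frac{u_i^{\otimes4}}{\|u_i\|^2}\right),
$$

where a zero vector contributes zero. This map is $C^1$ and rotation-equivariant. On a collapsed code it equals $2c\sum_jg_j^{\otimes4}$. Hence $\mathcal O=\Phi(\mathcal M)$ is a single $\mathrm{SO}(d)$ orbit, and so a compact smooth manifold. The tensor determines the axes, as the maximizers of $\sum_j(g_j^\top x)^4$ on the sphere. Thus $K^g$ is a continuous function on $\mathcal O$.

Let $\Pi$ be the nearest-point projection onto $\mathcal O$, which is smooth and equivariant near $\mathcal O$. Set $G=\Pi\circ\Phi$. Choose a smooth, compactly supported, rotation-invariant cutoff $\chi$ that equals one near $\mathcal M$ and is supported where $G$ is defined. For a function $\phi$ on $\mathcal O$, write $\widehat\phi=\chi\cdot(\phi\circ G)$.

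We claim that, for smooth $\phi$ and $\theta\in\mathcal M$, the gradient of $\widehat\phi$ is an infinitesimal rigid rotation of $\theta$. The gradient of $\phi\circ\Pi$ at $\Phi(\theta)$ is tangent to $\mathcal O$. It therefore equals $X\cdot\Phi(\theta)$ for some antisymmetric matrix $X$. By the chain rule, the $w_i$ component of $\nabla\widehat\phi$ is the gradient at $w_i$ of

$$
w\mapsto\frac{\langle X\cdot\Phi(\theta),w^{\otimes4}\rangle}{\|w\|^2}=8c\sum_j\frac{(w^\top Xg_j)(w^\top g_j)^3}{\|w\|^2}.
$$

Suppose $w_i$ is a nonzero multiple of $g_k$. The terms with $j\ne k$ vanish to third order there, and $w_i^\top Xg_k=0$. The gradient is therefore $8cXw_i$. The same formula holds at $w_i=0$, and for the decoding weights. Thus $\nabla\widehat\phi=8cX\theta$, as claimed.

At an optimal code, $\langle X\theta,Y\theta\rangle=2c\operatorname{tr}(X^\top Y)$. The vectors $X_{jk}\theta$ are thus orthogonal, with squared norm $4c$. It follows that the continuous, compactly supported vector field

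$$
R_\phi=\nabla\widehat\phi-\frac1{4c}\sum_{j<k}(X_{jk}\widehat\phi)\,X_{jk}\theta
$$

vanishes on $\mathcal M$. By Theorem 2, $\|R_\phi\|_{L^2(\pi_T)}\to0$.

### C.2 Convergence at finitely many times

Let $\mathcal Q_t$ be the semigroup on $\mathcal O$ generated by $\frac1{4c}\sum_{j<k}X_{jk}^2$. Let $\phi$ be an eigenfunction of this generator, with eigenvalue $-\lambda\le0$.

Equivariance gives $X_{jk}\widehat\phi=\widehat{X_{jk}\phi}$. Since $\pi_T$ is rotation-invariant, we may integrate by parts along each rotation. For every $F\in C_c^1$, and then by closure for every $F$ in the domain of the Dirichlet form,

$$
\int\nabla\widehat\phi\cdot\nabla F\,d\pi_T=\lambda\int\widehat\phi\,F\,d\pi_T+\int R_\phi\cdot\nabla F\,d\pi_T. \tag{C.1}
$$

Put $F_t=\mathcal P_t\widehat\phi-e^{-\lambda t}\widehat\phi$, so that $F_0=0$. With norms and inner products in $L^2(\pi_T)$,

$$
\begin{aligned}
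\frac12\frac d{dt}\|F_t\|^2
&=-\langle\nabla\mathcal P_t\widehat\phi,\nabla F_t\rangle+\lambda e^{-\lambda t}\langle\widehat\phi,F_t\rangle\\
&=-\|\nabla F_t\|^2-e^{-\lambda t}\langle R_\phi,\nabla F_t\rangle &&\text{(by (C.1))}\\
&\le\tfrac14\|R_\phi\|^2 &&\text{(completing the square).}
\end{aligned}
$$

Hence $\|F_t\|^2\le t\|R_\phi\|^2/2\to0$. By the Peter–Weyl theorem, linear combinations of eigenfunctions are uniformly dense in $C(\mathcal O)$. Both semigroups are contractions, so for every continuous $\phi$,

$$
\big\|\mathcal P_t\widehat\phi-\widehat{\mathcal Q_t\phi}\big\|_{L^2(\pi_T)}\longrightarrow0. \tag{C.2}
$$

Rotation invariance and Theorem 2 show that $\int\widehat\phi\,d\pi_T$ tends to the uniform average of $\phi$. Also, $\widehat\phi\,\widehat\psi=\widehat{\phi\psi}$ near $\mathcal M$. Applying the Markov property and (C.2) repeatedly, we find that

$$
\mathbb E\prod_{j=1}^k\widehat{\phi_j}(\theta_{t_j/T})
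$$

converges to the corresponding expectation for the stationary process with semigroup $\mathcal Q_t$. That process is the image of $g_t$ in $\mathcal O$.

On $\mathcal M$, the RSM is the continuous function $K^g$ of $G(\theta)$. By Theorem 2 and the continuity of $K_\theta$, the finite-dimensional distributions of the RSM therefore converge as claimed.

### C.3 Tightness

We use the forward–backward decomposition of Lyons & Zheng (1988). For a stationary reversible diffusion with this Dirichlet form, and $F$ in its domain, each increment of $F$ along the process is half the difference of a forward and a backward martingale increment. Each has quadratic variation $2\int\|\nabla F\|^2dt$ over the interval.

Take $F(\theta)=K_\theta(x,y)$, which is locally Lipschitz with $\|\nabla F\|\lesssim\|\theta\|$. By weight decay and (B.2), $\int\|\theta\|^4d\pi_T$ stays bounded as $T\to0$. The Burkholder–Davis–Gundy inequality then gives

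$$
\mathbb E\big|K_{\theta_{t/T}}(x,y)-K_{\theta_{s/T}}(x,y)\big|^4\lesssim|t-s|^2,
$$

uniformly for small $T$. Kolmogorov's criterion yields tightness on bounded time intervals, which completes the proof of Theorem 3. ∎
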